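# Decentralized Estimation of a Fixed Markov Chain Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents watch a finite Markov chain through different sensors and earn a common reward for actions that have no effect on the chain. We show that no algorithm can approximate their optimal long-run reward. This holds even when they jointly observe the state and the chain mixes exactly in two steps, so that the centralized problem is trivial. For every $\varepsilon>0$, one fixed chain with fixed sensors suffices: given only a reward table, it is undecidable whether the value is 1 or at most $\varepsilon$. There is also a single finite problem of this kind whose value is an uncomputable number. If the chain is part of the input, undecidability holds with a known initial state and two actions per agent. Finally, approximate non-interactive simulation, which is decidable for memoryless sources, is undecidable for a fixed hidden Markov source.

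## 1 Introduction

Many teams observe a process that they cannot influence. Two sensors may have to issue compatible reports about a target, or two radios may have to select a channel from what each has overheard. Such a team is called *static* (Radner, 1962). Its members cannot signal to each other, and no mistake affects a later step. We ask how hard it is to determine how well such a team can perform.

Bernstein, Zilberstein, and Immerman (2000) introduced the DEC-POMDP and its jointly observed special case, the DEC-MDP. They proved that the finite-horizon problems are NEXP-complete for two and three agents, respectively. Later work covered two-agent DEC-MDPs (Bernstein et al., 2002) and approximation (Rabinovich et al., 2003). Over an infinite horizon, these models inherit undecidability from single-agent control (Madani et al., 1999). Other undecidability results for teams use a referee whose state is driven by the players' moves (Peterson & Reif, 1979; Feige & Shamir, 1992). These infinite-horizon arguments all need actions that change the state.

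The closest work that we know of is by Berwanger and van den Bogaard (2015). Their two players listen to correlated words and then make one decision each. It is undecidable whether they can win on *every* word. This does not give a gap in expected reward, because a losing word may be very unlikely. On the positive side, long-run values can be approximated when a single belief state is regularly reset (Asadi et al., 2026; Chatterjee et al., 2026). One can also approximate the set of joint distributions that two separated parties can generate from a *memoryless* source (Ghazi et al., 2016; De et al., 2018).

We show that one step of memory makes static teams undecidable, with a constant gap. Theorem 1 does this for a fixed chain and fixed sensors. Theorem 2 gives one DEC-MDP with an uncomputable value, Theorem 3 treats a known initial state, and Theorem 4 treats non-interactive simulation. The first theorem resembles $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020), with the history of a classical Markov chain in place of entanglement.

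The main new idea is that a one-step delay acts on a linear policy as multiplication by an indeterminate $Z$. A fixed source can therefore check polynomial equations over $\mathbb F_2[Z]$, with a gap independent of the degrees of the solution. We combine this with known techniques: linear and quadratic encodings with self-correction (Blum et al., 1993; Arora et al., 1998), and checking one player's table against another's single answer (Fortnow et al., 1994). Hiding a variable by revealing only its increments is in the spirit of Kaijser's (1975) counterexample in filtering.

## 2 Centralized Models

A *Markov chain* has a finite state set $S$, a start state $s_0$, and a rational transition matrix $P$. We call it *forgetful* if all rows of $P^2$ equal the same distribution $\pi$. Then $s_t$ is independent of $(s_0,\dots,s_{t-2})$. For example, if the $\xi_j$ are independent and identically distributed (i.i.d.), then $s_j=(\xi_{j-1},\xi_j)$ is forgetful.

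We consider two ways of starting. With a *hidden start*, $s_0$ is an extra state whose row is $\pi$, so that $s_1,s_2,\dots$ is stationary. With a *known start*, $\pi$ is positive on $S$ and $s_0$ is any state.

An MDP is *passive* if its actions do not affect its transitions. For a forgetful passive MDP with reward function $R$, the optimal expected reward at every time $t\ge2$ is
$$\sum_s\pi(s)\max_aR(s,a).$$

## 3 Decentralized Models

A *source* is a Markov chain with two observation maps $o^1,o^2$ on $S$. A *passive DEC-POMDP* consists of a source, finite action sets $A^1,A^2$, and a reward $R:S\times A^1\times A^2\to\{0,1\}$. At time $t\ge1$, agent $i$ chooses its action as a function of $o^i(s_1),\dots,o^i(s_t)$.

The source is *jointly observed*, and the model is a *DEC-MDP*, if $(o^1(s),o^2(s))$ determines $s$. Agents who pooled their observations would then face the problem of Section 2. We call $R$ a *projection* if, for each $s$ and $a^1$, at most one $a^2$ has $R(s,a^1,a^2)=1$.

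Let $v_t$ be the largest expected reward attainable at time $t$. It is computable, and randomization does not increase it. Decisions at different times do not interact, so the optimum over horizon $T$ is $v_1+\dots+v_T$. For a forgetful source, the *value* $V=\lim_tv_t$ exists, and it is therefore the optimal long-run average reward:

- With a hidden start, the agents can discard their first observations. Hence $v_t$ increases to $V$.
- With a known start, let $\bar v_t=\sum_s\pi(s)v_t(s)$, where $s$ denotes the start state. Revealing $s_1$ to both agents gives $\bar v_t\le\bar v_{t-1}$. Revealing $s_1$ and $s_2$ gives $v_t(s)\le\bar v_{t-2}$. Since $\pi$ is positive, every $v_t(s)$ tends to $V=\inf_t\bar v_t$.

In *non-interactive simulation*, the reward is replaced by a target distribution $\nu$ on $A^1\times A^2$. Let $\operatorname{dist}(\nu)$ be the infimum, over all times and decision rules, of the total variation distance between $\nu$ and the law of the two actions. The problem is to approximate $\operatorname{dist}(\nu)$ to a given accuracy.

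## 4 Complexity Results

Our main reduction is from polynomial equations. A *system* is a finite list of equations of the following forms:

1) $u_i+u_k=u_l$
2) $u_i=Zu_k$
3) $u_iu_k=u_lu_n$
4) $u_i=1$

Any polynomial equation with coefficients in $\mathbb F_2[Z]$ can be turned into a system by naming its subexpressions. One equation of form 4 is enough. We use three published results.

**(A)** For every recursively enumerable (r.e.) set $E\subseteq\mathbb F_2[Z]$, there is a system that has a solution in $\mathbb F_2[Z]$ with $u_1=u$ exactly when $u\in E$ (Demeyer, 2007, building on Denef, 1979).

**(B)** It is undecidable whether a system has a solution in the field $\mathbb F_2(Z)$ (Videla, 1994).

**(C)** If a finite two-player projection game has value at most $1-\delta$, then its $k$-fold parallel repetition has value at most $(1-\delta^2/16)^k$ (Rao, 2011; Dinur & Steurer, 2014, Corollary 1.2). Dinur and Steurer allow weighted parallel edges, so the constraint may depend on randomness that neither player sees.

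We also need two lemmas. The first makes a source jointly observed while giving the agents almost no help.

Fix $K\ge2$. The *labeled* version of a source has states $(s,\lambda,c)$. The component $s$ evolves as before. At every step, $\lambda$ is a fresh uniform permutation of $S\times[K]$, and $c$ is a fresh uniform element of $[K]$. Agent 1 additionally sees $\lambda$, and agent 2 additionally sees the *label* $\lambda(s,c)$. An extra start state is left unlabeled and given observations of its own.

The labeled source is jointly observed. Labeling preserves forgetfulness, the kind of start, and the property that each agent's observations are i.i.d. It cannot lower $v_t$, because the agents may ignore what was added.

**Lemma 1** *Let $R$ be a projection. For any time-$t$ decision rules in the labeled model, there are randomized rules in the original model whose success probability, conditional on any path $s_1,\dots,s_t$, differs by at most $K^{-1/2}$.*

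**Proof.** Fix the path. The sequence $\Lambda$ of labels is uniform. Let $\Phi(\Lambda)$ be the unit vector that indicates agent 2's action. Put $\mu=E\Phi$ and $\Psi=E[\Phi\mid\lambda_1,\dots,\lambda_t]$.

Form $\Lambda'$ from the same permutations and independent copies of the $c_j$. The pairs $(\Lambda_j,\Lambda'_j)$ are independent over $j$. Given $\Lambda_j$, the label $\Lambda'_j$ equals it with probability $1/K$ and is otherwise uniform over the other labels. This kernel multiplies functions of mean zero by
$$\frac1K-\frac{1-1/K}{|S|K-1}\in[0,1/K].$$
Its tensor powers also have norm at most $1/K$ on functions of mean zero. Thus
$$E\|\Psi-\mu\|^2=E\langle\Phi(\Lambda)-\mu,\Phi(\Lambda')-\mu\rangle\le1/K.$$

Given the permutations, agent 1's action is fixed, so the success probability is zero or one coordinate of $\Psi$. In the original model, let agent 1 invent the permutations and let agent 2 independently invent the labels. This replaces that coordinate of $\Psi$ by the same coordinate of $\mu$. The expected change is at most $E\|\Psi-\mu\|\le K^{-1/2}$. □

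The second lemma is a standard low-degree test (cf. Alon et al., 2005), which we prove in the form needed here. Let $W$ and $U$ be finite vector spaces over $\mathbb F_2$. For $h\in W^3$ and $I\subseteq\{1,2,3\}$, put $h_I=\sum_{i\in I}h_i$. A *cube* is a family $(w+h_I)_I$, and it is *random* if $w$ and $h$ are independent and uniform. A function $Q:W\to U$ is *quadratic* if it sums to zero on every cube. Applying this condition to cubes based at $0$ shows that $Q(w+w')+Q(w)+Q(w')+Q(0)$ is then bilinear in $(w,w')$.

**Lemma 2** *If $F:W\to U$ sums to zero on a random cube except with probability $\eta<1/119$, then $F$ differs from a quadratic function on at most a fraction $15\eta$ of $W$.*

**Proof.** Put $F_h(w)=\sum_{I\ne\emptyset}F(w+h_I)$. Fix $w$, take independent uniform $h,h'$, and consider the array $F(w+h_I+h'_{I'})$. The seven rows with $I\neq\emptyset$ and the seven columns with $I'\neq\emptyset$ each lie on a random cube. If all fourteen sum to zero, then $F_h(w)=F_{h'}(w)$. The most likely value $Q(w)$ of $F_h(w)$ therefore has probability at least $1-14\eta$. It follows that $\Pr[F\ne Q]\le15\eta$.

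Now fix a cube $(w+k_{I'})_{I'}$. Take independent uniform $r_0,\dots,r_3\in W^3$ and put $h(I')=r_0+\sum_{l\in I'}r_l$. For each $I'$, we have $Q(w+k_{I'})=F_{h(I')}(w+k_{I'})$ except with probability $14\eta$. For each $I\ne\emptyset$, the points $w+k_{I'}+h(I')_I$ form a random cube as $I'$ varies. Since $8\cdot14\eta+7\eta<1$, some choice makes all eight equalities hold and all seven cube sums vanish. Adding them shows that $Q$ sums to zero on the fixed cube. □

**Theorem 1** *For every rational $\varepsilon\in(0,1)$, there is a fixed, jointly observed, forgetful source with a hidden start for which the following promise problem is r.e.-complete: given action sets and a reward, accept if $V=1$ and reject if $V\le\varepsilon$. Each agent's own observations in this source are i.i.d.*

**Proof.** Under the promise, $V=1$ exactly when some $v_t$ exceeds $\varepsilon$. This gives membership.

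For hardness, we first build a source with a small constant gap. Agent 1 sees a fixed number of related strings, and agent 2 sees one of them without knowing which. Agent 1 must list what agent 2 would answer on each string. Tests on this list force the answers to come from bilinear forms whose coefficients solve a given system. To make the chain forgetful, the choice of string is redrawn at every step, and the agents are told only how it has changed.

*The source.* For each $j\ge0$, draw independently and uniformly a *type* $\theta_j\in\mathbb Z_{142}$, two bits $x_j,y_j$, and sixty *mask symbols* in $\mathbb F_2^2$. Together these form $\xi_j$. The state at time $j\ge1$ is $(\xi_{j-1},\xi_j)$, and the start is hidden. Put $d_j=\theta_j-\theta_{j-1}$.

For $j\ge1$, define
$$(Dx)_j=x_{j-1},\qquad(Dy)_j=y_{j-1},\qquad x^*_j=\begin{cases}x_j&\text{if }d_j=0,\\1&\text{if }d_j\ne0.\end{cases}$$
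A *point* is a pair of bit sequences, or equivalently a sequence over $\mathbb F_2^2$. The twenty *targets* are the points
$$(\alpha,\beta),\qquad\alpha\in\{\mathbf0,x,y,Dx,x^*\},\quad\beta\in\{\mathbf0,y,Dy,\mathbf1\}.$$
Give each target $z$ three of the sixty mask sequences, $h^z_1,h^z_2,h^z_3$. Its seven *queries* are the points $z+h^z_I$ with $I\ne\emptyset$. Number all of these queries $q^2,\dots,q^{141}$, and put $q^0=q^1=(x,y)$.

At time $j$, agent 1 sees $d_j,x_j,y_j$, and the mask symbols. Agent 2 sees $d_j$ and $q_j^{\theta_j}$.

Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, and different targets have independent masks. This gives the following property.

> **(∗)** Condition on all types and on everything drawn before time $j$. If $\theta\ne\theta'$ and $\{\theta,\theta'\}\ne\{0,1\}$, then $q_j^\theta$ and $q_j^{\theta'}$ are independent and uniform.

In particular, each agent's observations are i.i.d.

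Define $\operatorname{age}(0)=0$. For $j\geq1$, let $\operatorname{age}(j)=\operatorname{age}(j-1)+1$ if $d_j=0$, and let $\operatorname{age}(j)=0$ otherwise. At time $t$, both agents know the ages and the set
$$J=\{j\in\{0,\dots,t\}:\theta_j=\theta_t\}.$$

*The reward.* Let $\Sigma$ be a system with a distinguished variable $u_1$. Add three new variables and the equations
$$u_{-1}=1,\qquad u_{-2}=1,\qquad u_{-3}=Z^e,\qquad u_{-3}u_{-1}=u_{-2}u_1.$$
Here $e$ stands for $\operatorname{age}(t)$, and we say that the third equation has form 5. Together these equations force $u_1=Z^e$.

Let $U$ be the $\mathbb F_2$-space with one coordinate for each variable and one for each equation of form 3. Agent 2's action is an element of $U$. Agent 1's action is a *table* $a:\mathbb Z_{142}\to U$. For a target $z$, let $\hat a(z)$ be the sum of the seven entries that correspond to its queries. Put
$$a[\alpha,\beta]=\hat a(\alpha,\beta)+\hat a(\alpha,\mathbf0)+\hat a(\mathbf0,\beta)+\hat a(\mathbf0,\mathbf0),\qquad a[\alpha]=a[\alpha,\mathbf1].$$
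In these expressions, $\alpha$ and $\beta$ serve only as names that select table entries. Subscripts on $a$ denote coordinates in $U$.

A table is *valid* if $a(0)=a(1)=\hat a(x,y)$ and it passes one test for each equation, according to the equation's form:

1) $a_i[x]+a_k[x]=a_l[x]$.
2) $a_i[Dx]=a_k[x]$.
3) $a_i[x]a_k[y]+a_l[x]a_n[y]=a_r[Dx,y]+a_r[x,Dy]$, where $r$ is the equation's own coordinate.
4) $a_i[x^*]=1$.
5) $a_i[x]=x_t$.

The reward is 1 if the table is valid and agent 2's action equals $a(\theta_t)$, and 0 otherwise. This reward is a projection. It depends on the state only through $\theta_t$ and $x_t$.

**Claim.** *Let $\delta=10^{-9}$ and $e\ge0$.*

*(a) If $\Sigma$ has a solution in $\mathbb F_2[Z]$ with $u_1=Z^e$, then the optimal success probability given $\operatorname{age}(t)=e$ tends to 1 as $t\to\infty$.*

*(b) Otherwise, for every $t$, any decision rules succeed with probability at most $1-\delta$ given any $d_1,\dots,d_t$ with $\operatorname{age}(t)=e$.*

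*Proof of (a).* Extend the solution to the new variables. For each equation of form 3, the polynomial
$$C(Z_1,Z_2)=u_i(Z_1)u_k(Z_2)+u_l(Z_1)u_n(Z_2)$$
vanishes when $Z_1=Z_2$. Hence $H_r=Z_1Z_2C/(Z_1+Z_2)$ is a polynomial, and
$$(Z_1^{-1}+Z_2^{-1})H_r=C.\tag{1}$$
Let $L$ bound the degrees of all the $u_i$ and $H_r$.

Let $t\ge e+2$. Both agents look for the least $\kappa\ge2$ such that $\kappa-1\notin J$ and $\kappa,\dots,\kappa+L\in J$. The event $\operatorname{age}(t)=e$ involves only the last $e+2$ types. Given those types, disjoint earlier blocks independently show the required pattern with a fixed positive probability. So $\kappa$ exists with probability tending to 1.

Put $\kappa_{-2}=\kappa_{-3}=t-e$, and put $\kappa_i=\kappa$ for every other variable. Then $d_{\kappa_i}\ne0$ for all $i$. In each equation of form 3, we have $\kappa_i=\kappa_l$ and $\kappa_k=\kappa_n$. Writing $u_{i,m}$ and $H_{r,m,m'}$ for coefficients, define a bilinear map $B$ into $U$ by
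$$B_i(\alpha,\beta)=\beta_\kappa\sum_mu_{i,m}\alpha_{\kappa_i+m},\qquad B_r(\alpha,\beta)=\sum_{m,m'}H_{r,m,m'}\alpha_{\kappa_i+m}\beta_{\kappa_k+m'}.$$
For the added product equation, $C=Z_1^e+Z_2^e$, so $H_r$ has degree at most $e$ in $Z_1$. Thus $B$ uses only positions in $J\cap[2,t]$.

Agent 1 announces $a(\theta)=B(q^\theta)$, and agent 2 applies $B$ to the point it has observed. That point agrees with $q^{\theta_t}$ at the positions in $J$, so the two actions match.

A bilinear map is quadratic as a function of the point. Therefore $a(0)=a(1)=\hat a(x,y)$ and $a[\alpha,\beta]=B(\alpha,\beta)$. Test 1 holds by linearity. Delaying an argument lowers the corresponding exponents by one, which gives test 2 and, by (1), test 3. Test 4 holds because $x^*_{\kappa_i}=1$. Test 5 holds because $\kappa_{-3}+e=t$.

*Proof of (b).* Fix $d_1,\dots,d_t$, and suppose that the conditional probability of failure is less than $\delta$. We construct a solution in two steps.

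*Step 1: agent 2 nearly ignores the positions outside $J$.* The differences $\gamma_j=\theta_j-\theta_t$ are now fixed. The type $\theta_t$ is still uniform and independent of the bits and masks. If $\theta_t=\theta$, agent 2 observes the point $Y^\theta$ given by $Y_j^\theta=q_j^{\theta+\gamma_j}$.

Let $F$ be agent 2's rule. By a union bound over $\theta$, agent 1's table is valid and equals $\theta\mapsto F(Y^\theta)$, except with probability $\eta=142\delta$. In particular, $\Pr[F(Y^0)\ne F(Y^1)]\le\eta$.

For $j\notin J$, we have $\{\gamma_j,1+\gamma_j\}\ne\{0,1\}$. Applying (∗) successively in $j$ shows that $Y^0$ and $Y^1$ are uniform points that agree on $J$ and are independent elsewhere. Let $\bar F$ be the most likely value of $F$ given only the positions in $J$. The largest mass of a distribution is at least the sum of its squared masses, so
$$\Pr[F\ne\bar F]\le\Pr[F(Y^0)\ne F(Y^1)]\le\eta.$$
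Each $Y^\theta$ is uniform, and $\bar F(Y^\theta)=\bar F(q^\theta)$. Hence the table $\theta\mapsto\bar F(q^\theta)$ is valid except with probability $143\eta<10^{-4}$.

*Step 2: such a function $\bar F$ yields a solution.* Regard $\bar F$ as a function on $W=(\mathbb F_2^2)^{J\setminus\{0\}}$. The test $a(1)=\hat a(x,y)$ says that $\bar F$ sums to zero on a random cube. By Lemma 2, $\bar F$ is within distance $15\cdot10^{-4}$ of a quadratic function $Q$.

All 141 distinct queries are uniform. So the table $\theta\mapsto Q(q^\theta)$ equals the table of $\bar F$ and is valid, except with probability
$$(1+141\cdot15)\,10^{-4}<1/4.$$
For this table, $\hat a(z)=Q(z)$. Consequently $a[\alpha,\beta]=B(\alpha,\beta)$ for a bilinear map $B$ that uses only positions in $J\setminus\{0\}$.

Each of tests 1–5 now asserts that a certain polynomial vanishes. Its monomials have the forms $1$, $x_j$, and $x_jy_{j'}$. A nonzero multilinear polynomial of degree at most two over $\mathbb F_2$ is nonzero on at least a quarter of all inputs. So all of these polynomials have zero coefficients, and the tests remain true when we substitute elements of $\mathbb F_2[Z,Z^{-1}]$ for the bits.

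We substitute $x=y=\tau$, where
$$\tau_j=\begin{cases}Z^{\operatorname{age}(j)}&\text{if }j\in J,\\Z^{-1}&\text{if }j\notin J.\end{cases}$$
Consider $j\in J\setminus\{0\}$. If $d_j=0$, then $j-1\in J$ and its age is one less. If $d_j\ne0$, then $\tau_j=1$ and $j-1\notin J$. In both cases,
$$(D\tau)_j=Z^{-1}\tau_j\qquad\text{and}\qquad\tau_j^*=\tau_j.$$

Set $u_i=B_i(\tau,\mathbf1)$. This lies in $\mathbb F_2[Z]$, because $B$ uses only positions in $J$. Tests 1, 2, 4, and 5 become
$$u_i+u_k=u_l,\qquad Z^{-1}u_i=u_k,\qquad u_i=1,\qquad u_i=\tau_t=Z^e.$$
The right side of test 3 becomes $2Z^{-1}B_r(\tau,\tau)=0$, so $u_iu_k=u_lu_n$. We have solved $\Sigma$ with $u_1=Z^e$, which proves the claim.

*Completing the reduction.* By (A), we can compute from any Turing machine a system that is solvable exactly when the machine halts. Let the distinguished variable be a new one that occurs in none of its equations. By the claim, $v_t\to1$ if the machine halts, and $v_t\le1-\delta$ for all $t$ otherwise.

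Run $k$ independent copies of the source, and pay 1 only when the agents succeed in all of them. The time-$t$ problem is the $k$-fold repetition of a projection game. Choose $k$ with $(1-\delta^2/16)^k\le\varepsilon/2$, and label the product source with $K\ge4/\varepsilon^2$. By (C) and Lemma 1, the value is now 1 in the halting case and at most $\varepsilon$ otherwise. The resulting source depends only on $\varepsilon$ and has all the stated properties. □

**Theorem 2** *There is a passive two-agent DEC-MDP, with a forgetful source and a hidden start, whose value is Turing equivalent to the halting problem.*

**Proof.** By (A), choose one system $\Sigma$ that has a solution with $u_1=Z^e$ exactly when the $e$th Turing machine halts. Take one copy of the construction above and label it with $K\ge4/\delta^2$.

For $t>e$, let $v_t(e)$ be the optimal success probability given $\operatorname{age}(t)=e$. This event has probability $p_e=141\cdot142^{-e-1}$. The numbers $v_t(e)$ are computable, and by stationarity they increase with $t$ to a limit $V(e)$. By the claim and Lemma 1, $V(e)=1$ if machine $e$ halts, and $V(e)\le1-\delta/2$ otherwise.

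Both agents know the age, so they can optimize separately for each of its values. Therefore
$$V=\sum_{e\ge0}p_eV(e).$$
Given $e$ and an oracle for $V$, search for $t>e$ such that
$$V-\sum_{e'<t}p_{e'}v_t(e')<p_e\delta/4.$$
The search ends, and then $0\le V(e)-v_t(e)<\delta/4$. This decides whether machine $e$ halts.

Conversely, $V$ is the limit of a computable increasing sequence, so it can be computed from the halting problem. □

The construction above depends on the initial type being unknown. The next theorem shows that revealing the initial state does not restore decidability. Like the arguments of Berwanger and van den Bogaard (2015) and Köcher (2014), it uses a graph on words defined by an automaton. We obtain a gap by accumulating errors in a parity, using the familiar norm bound for XOR games (cf. Shaltiel, 2003).

**Theorem 3** *Fix a rational $\varepsilon\in(0,1/2)$. For passive DEC-MDPs with a forgetful source, a known start, and two actions per agent, the following promise problem is co-r.e.-complete: accept if $V=1$ and reject if $V\le1/2+\varepsilon$.*

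**Proof.** Membership holds because $V<1$ exactly when some $\bar v_t<1$.

For hardness, take a Turing machine $M$. We use disjoint alphabets $\Gamma_L,\Gamma_Q,\Gamma_R$ for tape symbols left of the head, head states, and tape symbols right of the head. A *configuration* is a word in $\Gamma_L^*\Gamma_Q\Gamma_R^*$. A *rule* replaces a two-letter factor in $\Gamma_L\Gamma_Q\cup\Gamma_Q\Gamma_R$ by another such factor. Each head state reads on one side only, and at most one rule applies to any configuration.

Choose the rules to behave as follows. From an initial head state, they mark the current cell and simulate $M$ on a blank tape extending to its right. They keep track of the right end of the used area and overwrite each newly reached cell, so the old contents of the tape have no effect. They stop if they run out of room. If $M$ halts, they return to the marked cell and reenter the initial state by a rule that we call *flagged*. No other rule is flagged.

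Consider the graph of steps between configurations. If $M$ halts, then on a long enough tape two successive passes end in the same word. This gives a cycle with exactly one flagged edge.

If $M$ does not halt, no directed cycle has a flagged edge. All outdegrees are at most one, so every undirected cycle is directed. There is then an $\mathbb F_2$-valued function $\varphi$ on configurations that changes exactly across flagged edges.

Extend $\varphi$ to arbitrary words by summing it over the maximal factors that are configurations. These factors are disjoint. Applying a rule does not move their boundaries, since a configuration never begins in $\Gamma_R$ or ends in $\Gamma_L$.

*The source.* Let $\xi_j=(w_j,b_j,h_j)$ be i.i.d., with independent components. The letter $w_j$ is a separator $\#$ with probability $1-\varepsilon$, and is otherwise uniform on $\Gamma_L\cup\Gamma_Q\cup\Gamma_R$. The bits $b_j$ and $h_j$ are fair.

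A head at position $j$ applies its rule if it has one and $b_j=1$. These applications do not overlap. Call the resulting sequence $w'$. Let $c_j=1$ if a head at $j$ applies the flagged rule, and let $c_j=0$ otherwise. Put $d_j=h_j+h_{j-1}+c_j$ in $\mathbb F_2$. Both $w'_j$ and $d_j$ are functions of $\xi_{j-1},\xi_j,\xi_{j+1}$.

The state at time $t$ is $(\xi_{2t-2},\dots,\xi_{2t+1})$. It consists of two consecutive i.i.d. blocks, so the chain is forgetful. For $j=2t-1$ and $j=2t$, agent 1 sees $(w_j,d_j)$ and agent 2 sees $(w'_j,d_j)$.

The actions are bits. The agents succeed if their sum is $h_{2t}$ when $w_{2t}=\#$, and if their sum is 0 otherwise. Both know which case applies. This reward is a projection. Note that
$$h_{2t}=h_0+\sum_{j=1}^{2t}d_j+\sum_{j=1}^{2t}c_j.\tag{2}$$

*Suppose that $M$ does not halt.* Let $m=0$ if a rule was applied to positions 0 and 1, and let $m=1$ otherwise. The start state determines $m,h_0,c_0,w_0$, and $w'_0$. When $w_{2t}=\#$, no application crosses either end of the interval $[m,2t]$. Hence
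$$\sum_{j=m}^{2t}c_j=\varphi(w_m\cdots w_{2t})+\varphi(w'_m\cdots w'_{2t}).$$
By (2), $h_{2t}$ is the sum of a bit known to agent 1 and a bit known to agent 2. Thus $v_t=1$ for all $t$.

*Suppose that $M$ halts.* Let $\mathcal C$ be the finite connected component of the configuration graph that contains the cycle found above. Draw $w$ uniformly from $\mathcal C$, and with probability $1/2$ apply its rule. Call the result $w'$ and the flag $c$. Let $\rho$ be the maximum of
$$E[(-1)^cf(w)g(w')]$$
over real functions $f,g$ with $Ef(w)^2=Eg(w')^2=1$.

We claim that $\rho<1$. Equality in the Cauchy–Schwarz inequality would give $f(w)=(-1)^cg(w')$ in every possible outcome. The outcomes with no step give $f=g$. The other outcomes say that $f$ changes sign across flagged edges and is preserved across the rest. So $f$ vanishes on the cycle, and hence on $\mathcal C$, a contradiction.

Now suppose that $w_{2t}=\#$. Call the segment between two consecutive separators in $[2,2t]$ *bad* if its word belongs to $\mathcal C$. The number $N$ of bad segments tends to infinity in probability. The bits $d_2,d_3,\dots$ are independent of all the letters and all the $b_j$, and $d_1$ does not depend on the bad segments.

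Condition on the $d_j$, on the positions of the bad segments, and on all $w_j,b_j$ outside them. What remains is $N$ independent copies of $(w,w',c)$. By (2), the agents must produce the sum of the $N$ flags, up to a constant. The number $\rho$ is the norm of an operator between Hilbert spaces, and such norms multiply under tensor products. The conditional success probability is therefore at most $(1+\rho^N)/2$. It follows that $V\le\varepsilon+(1-\varepsilon)/2$.

Finally, label the source with $K\ge4/\varepsilon^2$ and apply Lemma 1. □

**Theorem 4** *There is a fixed stationary source for which no algorithm, given a rational target $\nu$ and an accuracy, approximates $\operatorname{dist}(\nu)$ to that accuracy.*

**Proof.** Use the bits, masks, and queries from Theorem 1, with $d_j=0$ throughout. A hidden type $\theta\in\{1,\dots,141\}$ is drawn once, with probability $p_\theta$ proportional to $\theta$, and is kept in the state. Agent 1 sees the bits and masks, and agent 2 sees $q^\theta$. By (∗), the points $q^1,\dots,q^{141}$ are uniform and pairwise independent.

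Take a system whose only equation of form 4 is $u_0=1$, and delete that equation. The remaining system $\Sigma$ is homogeneous. Clearing denominators shows that the original is solvable in $\mathbb F_2(Z)$ exactly when $\Sigma$ has a polynomial solution with $u_0\ne0$. By (B), this is undecidable. Define $U$ and validity for $\Sigma$ as before, without the three added variables.

Let $\ell$ be a large constant and put $\gamma=10^4\,2^{-\ell}$. An *entry* is an element of $U$ together with a *tag* in $\mathbb F_2^\ell$. Agent 2 outputs one entry. Agent 1 outputs a list of 141 entries, which defines a table once we set $a(0)=a(1)$. Let $\mathcal K$ be the rational polytope of output distributions with these properties:

1) The table is always valid, and $a_0[x]=1$ with probability $1/2$.
2) Agent 2's tag is uniform, and the tags in the list are distinct with probability at least $1-\gamma$.
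3) For each $\theta$, agent 2's entry equals entry $\theta$ of the list with probability at least $p_\theta$.

Suppose that a solution with $u_0\neq0$ exists. Use the map $B$ from part (a) of the claim, with all $\kappa_i=\kappa=2$. Let the tag of a query consist of $\ell$ fixed bits of it, taken from positions at least 2. The linear form $B_0(x,\mathbf1)$ is nonzero, and there are fewer than $10^4$ pairs of tags. So the output distribution belongs to $\mathcal K$.

For the converse, suppose that some rules give a distribution within $\gamma$ of $\mathcal K$. All implicit constants below are absolute. Let $g$ be agent 2's rule. The entries $g(q^\theta)$ are pairwise independent, and each has the law of agent 2's output. By property 2, except with probability $O(\gamma)$, they are distinct and so are the entries of the list.

Let $\mu_{\theta\theta'}$ be the probability that this event holds and entry $\theta$ equals $g(q^{\theta'})$. All row and column sums of $\mu$ are at most 1. Property 3 gives
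$$\sum_{\theta'}\mu_{\theta\theta'}p_{\theta'}\ge p_\theta-O(\gamma).\tag{3}$$
Consequently,
$$\sum_{\theta,\theta'}\mu_{\theta\theta'}(p_\theta-p_{\theta'})^2\le2\sum_\theta p_\theta^2-2\sum_{\theta,\theta'}\mu_{\theta\theta'}p_\theta p_{\theta'}\le O(\gamma).$$
The $p_\theta$ are distinct, so the off-diagonal entries of $\mu$ are $O(\gamma)$. By (3), the diagonal entries are $1-O(\gamma)$. Thus the list equals $(g(q^\theta))_\theta$ except with probability $O(\gamma)$.

For sufficiently large $\ell$, Step 2 of part (b) now applies to the $U$-component of $g$, with $J=\{0,\dots,t\}$ and $\tau_j=Z^j$. It gives a solution of $\Sigma$ with $u_0=B_0(\tau,\mathbf1)$. If $u_0=0$, then the linear form $B_0(\cdot,\mathbf1)$ is zero. In that case $a_0[x]=0$ with probability at least $3/4-O(\gamma)$, contrary to property 1.

Hence either some point of $\mathcal K$ has $\operatorname{dist}=0$, or every point of $\mathcal K$ has $\operatorname{dist}\ge\gamma$, according to whether a solution with $u_0\ne0$ exists. The function $\operatorname{dist}$ is 1-Lipschitz. Approximating it on a fine rational net of $\mathcal K$ would therefore decide which case holds. □

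## 5 Discussion

Decentralization alone can turn a problem with a one-line solution into an undecidable one. Two agents are enough, and they need neither control over the state nor a way to signal.

Theorem 2 limits the usual approaches to infinite-horizon planning. In that DEC-MDP, policies with finite windows come arbitrarily close to optimal, but the required window length has no computable bound in terms of the accuracy. No algorithm can produce finite-state controllers of a prescribed accuracy, since evaluating them would compute $V$. For the same reason, no computable sequence of upper bounds converges to $V$. This includes the bounds obtained from delayed sharing of observations (Ooi & Wornell, 1996). The agents can still attain $V$ in the limit by solving each time-$t$ problem exhaustively, but they cannot compute how fast they approach it.

Two features of the construction are necessary. First, some memory is needed. If $P$ itself has equal rows, the past is only shared randomness and $V=v_1$. The threshold problem is then in NP, as in the setting of Tsitsiklis and Athans (1985).

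Second, $P$ must have zeros. Suppose that the start is hidden and $P(s,s')\ge\eta\,\pi(s')$ for some $\eta>0$. The chain can then be run by restarting from $\pi$ with probability $\eta$ at every step. Revealing the first restart after time 1, and everything before it, leaves a stationary problem of length at most $t-1$. Hence $v_t\le v_{t-1}+(1-\eta)^{t-1}$, and $V$ is computable. Our theorems show that rapid mixing of the state cannot replace such a restart condition.

Several questions remain. Our fixed sources are very large, and we do not know how small they can be. The source in Theorem 4 is not ergodic, and we do not know whether an ergodic one would do. It would also be interesting to know whether the finite-horizon problem for a fixed passive source is NEXP-hard to approximate within a constant.
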